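# Can Trust Be Computed in Advance? A Lower Bound for Moderation by Crowds of Weak Raters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to moderate online content is to learn a trust score for each rater from an archive of past ratings, and then to judge new items by weighted majority. How much manipulation can such a system withstand, if the scores may be computed in any way at all?

We study this question in the model of Ghosh, Kale and McAfee. We consider a random crowd of $n$ weak raters of fixed total competence, an archive of $T\ge n$ items, and one trusted rater whose advantage $\gamma$ satisfies $\gamma^2T=o(n)$. The manipulators know the raters' accuracies, the true qualities and the archive, and have a noisy forecast of the votes on a target item. We give a single strategy with which $\omega((T/n)\log n)$ manipulators raise the error of every such system on the target from $\delta$ to at least $1-16\delta-o(1)$. They vote honestly on the target, and the distribution of the archive is exactly unchanged.

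The bound is tight up to the logarithm. When the parameters are known and $\gamma^2T\ge\log^3n$, precomputed scores can attain the optimal error against $o(\min\{T/n,\sqrt n\})$ manipulators. If also $T\ge n\log^3n$, an efficient algorithm that revisits the archive for each new item attains it against $o(\sqrt n)$ manipulators, which is best possible.

## 1 Introduction

A website that moderates content by user votes must decide how much each vote should count. It rarely knows the true quality of past items, so it usually rewards users for agreeing with other users who appear reliable. The resulting scores are stored, and each new item is judged by a weighted vote.

Ghosh, Kale and McAfee [6] gave this design a formal basis with their Algorithm Predict, which needs only one trusted agent who is better than random. They analyze targeted attacks on it by agents who first rate according to the model and then lie about one item. Agents who rate all items arbitrarily are treated separately, and only for the average error of a batch algorithm. They ask how many more manipulators a better algorithm could tolerate, and at what cost.

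Combining their two adversaries reveals a different threat. Everyone's ratings help to determine everyone else's score, so manipulators can move trust toward the *honest* agents who are likely to misjudge a chosen item. Capping the manipulators' own weights does not prevent this. Can some better way of computing scores prevent it?

**Our Contributions.** We show that none can, unless the archive is long or the trusted agent is informative enough to score the crowd alone.

We consider $n$ agents with random accuracies $1/2\pm O(1/\sqrt n)$ and fixed total competence $\kappa$. With known accuracies and no manipulation, the optimal error tends to $\Phi(-\sqrt\kappa)$, where $\Phi$ is the normal distribution function. Suppose that the archive has $T\ge n$ items and that the trusted agent has accuracy $1/2+\gamma$, with $\log^3n\le\gamma^2T=o(n)$. Our results for $b$ manipulators are as follows.

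1. If $b\gg(T/n)\log n$, one attack raises the error of every precomputed weighted majority from $\delta$ to at least $1-16\delta-o(1)$. The manipulators know the accuracies, qualities and archive, and have a noisy forecast of the votes on the target. They do not know the scoring rule or its coins.
2. If $b\ll\min\{T/n,\sqrt n\}$ and the coalition is fixed in advance, precomputed weights can achieve error $\Phi(-\sqrt\kappa)+o(1)$.
3. If $b\ll\sqrt n$ and $T\ge n\log^3n$, a polynomial-time algorithm achieves that error by comparing the new votes with the archive. No algorithm withstands a sufficiently large constant times $\sqrt n$ manipulators.

Both of our algorithms know $\kappa$, $\gamma$ and $b$.

For example, let $\kappa=9$, $T=n\log^3n$ and $\gamma=n^{-1/4}$, with $n$ large. The optimal error is about 0.14%. Every precomputed weighted majority that attains it errs on the target over 97% of the time against $\log^5n$ manipulators. The algorithm in item 3 keeps the optimal error against $n^{0.49}$ manipulators.

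**Organization.** The model is in §2 and the attack is in §3. We give the nearly matching scoring rule in §4, and the algorithm that revisits the archive in §5. Two concentration arguments are deferred to the appendix.

**Related Work.** The rating model goes back to Dawid and Skene [3], and its optimal error exponent without manipulation is known [4]. Our scaling is that of the dense limit studied by Schmidt and Zdeborová [15], in which the error stays away from both $0$ and $1/2$. The guarantees of [6] concern stronger crowds, and our results do not contradict them.

Kleindessner and Awasthi [10] and Ma and Olshevsky [12] estimate accuracies in the presence of arbitrary colluders. Steinhardt, Valiant and Charikar [17] recover a set of high average quality despite a dishonest majority. These results concern estimated accuracies or aggregate quality. Our attack concerns a chosen item, and leaves the distribution of every estimate unchanged.

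Attacks on particular systems include disguised attacks on Dawid–Skene estimation [14], attacks on Community Notes [16], and attacks on the trust assigned to benign vehicles [11]. We know of no earlier bound in this model that covers all ways of computing trust.

In instance-targeted poisoning [5, 7], an adversary who knows the test point corrupts training examples, and [7] considers the cost of requiring a linear classifier. In our setting an example is an item. Our adversary controls no item. It controls a few coordinates, and must act through the weights learned for the other coordinates.

Technically, our integration by parts comes from fingerprinting and score attacks in differential privacy [1, 2]. We add two steps. One uses the uncertainty in the unknown qualities to attribute the fingerprint to individual raters. The other lets a few raters steer it without changing the law of the data. Our algorithms borrow subsampling from certified defenses [9] and the deletion of conflicting pairs from player elimination [8].

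## 2 Model

There is a trusted agent $0$, and there are ordinary agents $[n]=\{1,\dots,n\}$. Agent $i$ rates each item correctly with probability $(1+\mu_i)/2$, independently. We set $\mu_0=2\gamma$ with $0<\gamma\le1/4$. The values $\mu_1,\dots,\mu_n$ are unknown, independent and uniform on $[-a,a]$, where
$$a=\sqrt{3\kappa/n},\qquad 1\le\kappa\le n/12 .$$
Thus the total competence $\sum_{i\ge1}\mu_i^2$ has mean $\kappa$.

The *archive* $U=(u_{si})$ contains all the $\pm1$ ratings of $T$ items with qualities $q=(q_1,\dots,q_T)$. A *pending* item of quality $q_*$ receives votes $x=(x_0,\dots,x_n)$. All qualities are independent uniform signs. A coalition $B\subseteq[n]$ may replace its own ratings, and $U_{-B}$ denotes the other agents' part of the archive.

**Definition 2.1 (Trust rule).** A *trust rule* is any randomized map from $U$ to a vector $w\in\mathbb R^{n+1}$, scaled to unit length unless it is zero. Its verdict is $\mathrm{sgn}\langle w,x\rangle$, with ties broken by a fair coin. Its *margin* is $m=\langle w,\mu\rangle$.

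Algorithm Predict is a trust rule. So is weighted majority based on any other estimate of the accuracies from $U$, with any capping or filtering of agents.

**Definition 2.2 (Forecast).** A *forecast of strength* $\rho\in(0,1/2]$ is a uniform $f\in\{\pm1\}^n$ that is independent of $\mu$, the qualities, $B$ and the honest archive. Given $f$ and all of these, the honest votes $x_i$ are independent with means $q_*\mu_i+\rho f_i$, where $f_0=0$.

Averaged over $f$, the votes follow the model exactly. Manipulators with a forecast can finish their work before the item is posted. Manipulators who instead see $x$ before their archive ratings become final can simulate a forecast of strength $1/2$, by sampling it given $(x,\mu,q_*)$.

Let $\epsilon^*=\epsilon^*(\mu)$ be the optimal error on one item when $\mu$ is known and all votes are honest. The Bhattacharyya lower bound gives
$$\epsilon^*\ge\tfrac14\prod_{i=0}^n(1-\mu_i^2)\ge e^{-4\kappa}/6. \tag{1}$$

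**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm{clip}$ for coordinatewise truncation to $[-1,1]$. The matrix $P_S$ projects onto the coordinates in $S$, and $\mathbf 1_S$ is the indicator vector of $S$. Vectors in $\mathbb R^n$ are given a zero coordinate $0$ when needed. In §3, $C$ denotes absolute constants. In §4, §5 and the proof of Lemma 5.1, it may depend on $\kappa$.

## 3 Steering Trust

A good weight vector must correlate with the agents' actual records on the archive. Since the qualities are hidden, it can do so only by rewarding chance agreements between agents on doubtful items. A random coalition is party to its share of these agreements, and will align that share with the forecast.

Throughout this section $T\ge n$, $1\le b\le n/2$, and $\epsilon\in(0,1]$ is a parameter. Each ordinary agent joins $B$ independently with probability $p=b/n$. We begin by defining a matrix $Z$ of chance agreements for an honest archive.

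Let $\phi_{si}=q_su_{si}$ and
$$g_{si}=\frac{\phi_{si}}{1+\mu_i\phi_{si}}=\frac{\phi_{si}-\mu_i}{1-\mu_i^2}.$$
Given $(\mu,q)$, these variables are independent, centered and bounded by $2$. By [19, Theorem 4.4.5], the $T\times n$ matrix $G=(g_{si})_{i\ge1}$ satisfies $\mathbb E\|G\|^2\le CT$ and $\Pr[\|G\|>C_1\sqrt T]\le2e^{-T}$, for an absolute constant $C_1$.

Put $\lambda_j=\tanh^{-1}\mu_j$ and $\ell(y)=1/(1+e^{2y})$. Note that $|\lambda_j|\le|\mu_j|/(1-\mu_j^2)\le2|\mu_j|$ and $|\ell'|,|\ell''|\le1/2$. For $i\in[n]$ define
$$\ell_{si}=\ell\Big(\sum_{j\ne i}\lambda_j\phi_{sj}\Big),\qquad \epsilon_i=\mathbb E[\ell_{si}\mid\mu],$$
where the sum includes $j=0$. Then $\ell_{si}$ is the posterior probability of the wrong quality, given $\mu$ and the other agents' ratings. So $\epsilon_i$ is the error of the rule that samples from this posterior, and $\epsilon_i\ge\epsilon^*$.

Revealing $\phi_{s0},\dots,\phi_{sn}$ in order gives the martingale expansion
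$$\epsilon_i-\ell_{si}=\sum_{j\ne i}h^i_{sj}\,g_{sj}, \tag{2}$$
where, with $Y=\sum_{k\ne i,j}\lambda_k\phi_{sk}$,
$$h^i_{sj}=\frac{1-\mu_j^2}{2}\,\mathbb E\big[\ell(Y-\lambda_j)-\ell(Y+\lambda_j)\mid\mu,(\phi_{sk})_{k<j}\big].$$
This coefficient involves neither $\phi_{si}$ nor any $\phi_{sk}$ with $k\ge j$. Set $h^i_{si}=0$, and define $h_{sj}$ by the same formula with $Y=\sum_{k\ne j}\lambda_k\phi_{sk}$. The bounds on $\ell'$ and $\ell''$ give
$$|h^i_{sj}|,\,|h_{sj}|\le|\mu_j|/2,\qquad |h^i_{sj}-h_{sj}|\le a^2\quad\text{for distinct } i,j\in[n]. \tag{3}$$

Let $\tau_i=(a^2-\mu_i^2)/2$. Set $t_i=\tau_i/\epsilon_i$ if $\epsilon^*\ge\epsilon$, and $t_i=0$ otherwise. In both cases $0\le t_i\le t:=a^2/\epsilon$. Finally, define
$$Z_{ij}=t_i\sum_{s=1}^Tg_{si}\,h^i_{sj}\,g_{sj}\quad(i,j\in[n]),\qquad \Delta=\kappa t\sqrt T=\frac{3\kappa^2\sqrt T}{\epsilon n}.$$

The next lemma hides the coalition's share of $Z$ inside a Gaussian vector.

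**Lemma 3.1.** *Let $\sigma=C_2\Delta/\sqrt n$ for a large absolute constant $C_2$. An honest archive can be coupled with a vector $N\in\mathbb R^n$ so that:*

*(a) Given $(\mu,q,B,U_{-B})$, the vector $N$ is standard Gaussian.*

*(b) There is an event $\mathcal G$, determined by $(\mu,q,B,U_{-B})$ and of probability at least $1-C/b$, on which*
$$\mathbb E[N\mid\mu,q,B,U]=\frac{P_{[n]\setminus B}\,Z\mathbf 1_B}{\sigma\sqrt{2b}},\qquad \mathrm{Cov}(N\mid\mu,q,B,U)\preceq I .$$

*Proof.* Let $\mathcal G$ be the event that $|B|\le2b$ and $\|GP_{[n]\setminus B}\|\le C_1\sqrt T$. Its probability is as claimed, by Chebyshev's inequality and the bound on $\|G\|$. Off $\mathcal G$, draw $N$ independently.

On $\mathcal G$, for $j\in B$, let $M_j$ be the $n\times T$ matrix with entries $t_ig_{si}h^i_{sj}$ in rows $i\notin B$ and zeros elsewhere. Then $\sum_{j\in B}M_jg_{\cdot j}=P_{[n]\setminus B}Z\mathbf 1_B$. By (3),
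$$\|M_j\|\le t\big(aC_1\sqrt T+2a^2\sqrt{nT}\big)\le\sigma/2 .$$

For $j\in B$, generate each $\phi_{sj}$ by comparing an independent standard Gaussian $\xi_{sj}$ with the threshold that it exceeds with probability $(1+\mu_j)/2\in[1/4,3/4]$. Then $\mathbb E[\xi_{sj}\mid\phi_{sj}]=c_jg_{sj}$, where $c_j\ge1/2$ is twice the normal density at the threshold. Also $\mathrm{Var}(\xi_{sj}\mid\phi_{sj})\le1$, as holds for any standard Gaussian conditioned on a half-line.

With fresh standard Gaussian vectors $\xi'_j$ and $\xi''$, put
$$V_j=c_j^{-1}M_j\xi_{\cdot j}+\big(\sigma^2I-c_j^{-2}M_jM_j^\top\big)^{1/2}\xi'_j,\qquad 
N=\frac{\sum_{j\in B}V_j+\sigma\sqrt{2b-|B|}\;\xi''}{\sigma\sqrt{2b}} .$$
Given $(\mu,q,B,U_{-B})$, the matrix $M_j$ depends only on the vectors $\xi_{\cdot k}$ with $k\in B$ and $k<j$. Hence each $V_j$ has law $\mathcal N(0,\sigma^2I)$ given its predecessors, which proves (a).

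Given all of $U$ as well, the matrices $M_j$ are fixed and the variables $\xi,\xi',\xi''$ remain independent. Their conditional means and variances give (b). □

Extend this coupling as follows. Let $L=2\sqrt{\log n}$. Given $N$ and $q_*$, draw independent signs $f_i$ with means $-q_*\,\mathrm{clip}(N_i/L)$. By (a), $f$ is uniform and independent of $(\mu,q,q_*,B,U_{-B})$, exactly as a forecast is. The coalition can therefore run the coupling backwards.

**Strategy Steer.**

1. Observe $\mu,q,q_*,B,U_{-B}$ and the forecast $f$.
2. Draw the coalition's archive ratings from their conditional law, in the coupling, given these observations.
3. Vote honestly on the pending item.

Under this strategy $(\mu,q,q_*,B,U,f)$ has the same law as in the coupling, so we may carry out the analysis there. Off $\mathcal G$ the coalition is honest, so at most $2b$ agents ever deviate.

### 3.1 Analysis

We first show that the margin of every trust rule is close to $\langle w,Z\mathbf 1\rangle$. We then show that a random coalition holds about a $p$ fraction of this quantity. The normalization in Lemma 3.1 magnifies that fraction until it outweighs the margin itself.

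**Lemma 3.2.** *For every trust rule,*
$$\mathbb E\big[(\langle w,Z\mathbf 1\rangle-m)^2\,;\ \epsilon^*\ge\epsilon\big]\le C\Delta^2(1+\gamma^2n).$$

*Proof.* For $i\in[n]$ let
$$A_i=\tau_i\sum_sg_{si}-\mu_i,\qquad R_i=t_i\sum_sg_{si}\ell_{si},\qquad z_i=t_i\sum_sg_{si}h^i_{s0}g_{s0}.$$
When $\epsilon^*\ge\epsilon$, identity (2) gives $\tau_i\sum_sg_{si}=(Z\mathbf 1)_i+z_i+R_i$. Therefore
$$\langle w,Z\mathbf 1\rangle-m=\langle w,A\rangle-\langle w,R\rangle-\langle w,z\rangle-2\gamma w_0 .$$
We bound the unconditional second moment of each term.

*The term $A$.* Condition on $U$, $q$ and the rule's coins, which fixes $w$. The $\mu_i$ are then independent, with densities $\pi_i\propto\prod_s(1+\mu_i\phi_{si})$ on $[-a,a]$. We have $(\tau_i\pi_i)'=A_i\pi_i$, and $\tau_i$ vanishes at $\pm a$. Hence $\mathbb E[A_iF]=-\mathbb E[\tau_iF']$ for every smooth function $F$ of $\mu_i$.

Taking $F=1$ gives $\mathbb EA_i=0$, and taking $F=\mu_i$ gives $\mathbb E[A_i\mu_i]=-\mathbb E\tau_i$. Since $g_{si}'=-g_{si}^2$, taking $F=A_i$ gives
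$$\mathbb EA_i^2=\mathbb E\Big[\mu_i(A_i+\mu_i)+\tau_i^2\sum_sg_{si}^2+\tau_i\Big]=\mathbb E\Big[\mu_i^2+\tau_i^2\sum_sg_{si}^2\Big]\le a^2+a^4T .$$
By independence, $\mathbb E\langle w,A\rangle^2\le a^2+a^4T\le2\Delta^2$.

*The term $R$.* Condition instead on $U$, $\mu$ and the coins. The $q_s$ are then independent. With $Y=\sum_{j\ne i}\lambda_j\phi_{sj}$, the two values of $q_s$ have probabilities proportional to $(1+\mu_i\phi_{si})e^{Y}$. Now
$$(1+\mu_i\phi_{si})e^Y\cdot g_{si}\ell_{si}=\frac{\phi_{si}}{2\cosh Y},$$
and the right side changes sign with $q_s$. So each $g_{si}\ell_{si}$ has conditional mean zero, and
$$\mathbb E\langle w,R\rangle^2=\mathbb E\sum_s\Big(\sum_iw_it_ig_{si}\ell_{si}\Big)^2\le t^2\,\mathbb E\|(g_{si}\ell_{si})_{s,i}\|^2 .$$
Each $\ell_{si}$ is within $a$ of $\ell(\sum_j\lambda_j\phi_{sj})\in[0,1]$, which does not depend on $i$. The last matrix thus has norm at most $\|G\|+2a\sqrt{nT}$. This gives $\mathbb E\langle w,R\rangle^2\le C\Delta^2$.

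*The trusted agent.* Given $\mu$, each $z_i$ is a sum of $T$ independent centered terms bounded by $4t\gamma$. So $\mathbb E\|z\|^2\le16\Delta^2\gamma^2n$. Finally, $(2\gamma w_0)^2\le\Delta^2\gamma^2n$ because $\Delta^2n\ge9$. □

The following estimate is proved in Appendix A.

**Lemma 3.3.** $\mathbb E\|Z\|^2+\mathbb E\|Z\mathbf 1\|_\infty^2\le C\Delta^2\log n$.

We can now state our main result.

**Theorem 3.1.** *Let $T\ge n$, $1\le b\le n/2$ and $\epsilon\in(0,1]$. Under Strategy Steer with a forecast of strength $\rho$, the tuple $(\mu,q,B,U)$ has the same law as without manipulation. Moreover, for every trust rule and every $m_0\in(0,1]$,*
$$\Pr\big[m\ge m_0\text{ and }q_*\langle w,x\rangle\ge0\big]\le\frac{C\kappa^4}{\epsilon^2m_0^2}\cdot\frac Tn\Big(\frac{\log n}{\rho^2b}+\gamma^2\Big)+\Pr[\epsilon^*<\epsilon].$$

*Proof.* The first claim holds by construction. For the second, let $\mathcal E$ be the event that $\mathcal G$ holds, $\epsilon^*\ge\epsilon$ and $\|N\|_\infty\le L$. It fails with probability at most $C/b+2/n+\Pr[\epsilon^*<\epsilon]$, which the claimed bound absorbs. Write $O_2(y)$ for a random variable $X$ with $\mathbb E[X^2;\mathcal E]\le Cy^2$.

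Given $N$ and everything that precedes $f$ in the coupling, the votes are independent with mean vector $q_*(\mu-\rho\,\mathrm{clip}(N/L))$. Together with Lemma 3.1(b), this shows that on $\mathcal E$,
$$q_*\langle w,x\rangle=m-\frac\rho L\langle w,N\rangle+O_2(1)=m-\frac{\rho\,Q}{L\sigma\sqrt{2b}}+O_2(1), \tag{4}$$
where $Q=\sum_{i\notin B,\,j\in B}w_iZ_{ij}$.

Let $\beta_j=\mathbf 1[j\in B]-p$. These variables are independent of one another and of $(w,Z)$. Since $Z$ has zero diagonal,
$$Q=p(1-p)\langle w,Z\mathbf 1\rangle+(1-p)\sum_j\beta_j(w^\top Z)_j-p\sum_i\beta_iw_i(Z\mathbf 1)_i-\sum_{i\ne j}\beta_i\beta_jw_iZ_{ij}.$$
Over the choice of $B$, the last three terms have second moments at most $p\|Z\|^2$, $p^3\|Z\mathbf 1\|_\infty^2$ and $2p^2\|Z\|^2$. Lemmas 3.2 and 3.3 therefore give
$$Q=p(1-p)m+O_2\big(\Delta\sqrt{p\log n}+p\Delta\gamma\sqrt n\big).$$

Since $\sigma\sqrt{2b}=C_2\Delta\sqrt{2p}$, substituting in (4) yields
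$$q_*\langle w,x\rangle=(1-K)m+O_2\big(1+K\Delta\gamma\sqrt n\big),\qquad K=\frac{\rho(1-p)\sqrt p}{\sqrt2\,C_2L\Delta}.$$
Suppose $K\ge2$. If $m\ge m_0$ and the left side is nonnegative, then the error term is at least $Km_0/2$. By Markov's inequality, this happens on $\mathcal E$ with probability at most
$$\frac C{m_0^2}\big(K^{-2}+\Delta^2\gamma^2n\big)\le\frac{C\Delta^2n}{m_0^2}\Big(\frac{\log n}{\rho^2b}+\gamma^2\Big).$$
If $K<2$, this bound exceeds $1$ for large $C$ and holds trivially. The theorem follows because $\Delta^2n=9\kappa^4T/(\epsilon^2n)$. □

The attack thus multiplies the margin by a large negative number. It remains to observe that an accurate rule usually has a margin bounded away from zero.

**Corollary 3.1.** *Fix $\kappa$ and $\rho$, and let $n\to\infty$ with $T\ge n$, $\gamma^2T=o(n)$ and $(T/n)\log n\ll b\le n/2$. A trust rule with error probability $\delta$ in the absence of manipulation has error probability at least $1-16\delta-o(1)$ under Strategy Steer.*

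*Proof.* Without manipulation, and given $(w,\mu)$ with $w\ne0$, write $q_*\langle w,x\rangle=m+X$. All the $\mu_i$ tend to zero uniformly. So $X$ is centered, $1-o(1)\le\mathbb EX^2\le1$ and $\mathbb EX^4\le3+o(1)$.

Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge0.56$ for large $n$. By Cauchy–Schwarz,
$$0.28\le\mathbb E\max\{-X,0\}\le0.02+\Pr[X<-0.02]^{1/2}.$$
Hence the rule errs with conditional probability at least $0.26^2>1/16$ whenever $m<0.02$. This also holds when $w=0$. It follows that $\Pr[m<0.02]\le16\delta$.

The attack does not change the law of $m$. Now apply Theorem 3.1 with $m_0=0.02$ and $\epsilon=e^{-4\kappa}/6$, using (1). □

In particular, every trust rule has error at least $1/17-o(1)$ either with or without the attack, however large the constant $\kappa$ is. For $\kappa\ge3$ this exceeds the optimal error.

## 4 A Nearly Matching Trust Rule

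In this section and the next we assume that
$$\kappa\text{ is fixed},\quad n\to\infty,\quad\gamma\to0,\quad\gamma^2T\ge\log^3n,\quad1\le b=o(\sqrt n). \tag{5}$$
The algorithms know $\kappa$, $\gamma$ and $b$. At most $b$ manipulators see everything, including $x$, and change any of their ratings. Vectors are now indexed by $[n]$, and a superscript $\circ$ marks quantities computed from the ratings before manipulation.

By Hoeffding's inequality, $\|\mu\|^2=\kappa+O(n^{-1/3})$ with high probability. By the central limit theorem, $q_*\langle\mu,x^\circ\rangle$ converges in law to $\mathcal N(\kappa,\kappa)$. So any verdict of the form
$$\mathrm{sgn}\big(\langle\mu,x^\circ\rangle+o_P(1)\big) \tag{6}$$
has error $\Phi(-\sqrt\kappa)+o(1)$. The optimal verdict for known $\mu$, namely $\mathrm{sgn}\sum_{i\ge0}\lambda_ix_i^\circ$, also has this form.

Both algorithms use the trusted agent through a block of $T'=\Omega(T/\log n)$ items, by computing
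$$y_i=\mathrm{clip}\Big(\frac1{2\gamma T'}\sum_{s\in\text{block}}u_{si}u_{s0}\Big). \tag{7}$$
By Hoeffding's inequality, with high probability no coordinate of $y^\circ$ is clipped. For a vector $v$ chosen independently of the block given $\mu$, the unclipped version of $\langle v,y^\circ\rangle$ has mean $\langle v,\mu\rangle$ and variance $O(\|v\|^2/(\gamma^2T'))$. Thus
$$\langle v,y^\circ\rangle=\langle v,\mu\rangle+o_P(1)\quad\text{when }\|v\|=O(1). \tag{8}$$

Our trust rule lets a small random committee score everyone else.

**Algorithm Committee.**

1. Split the archive into three blocks of $T'=\lfloor T/3\rfloor$ items. Choose a uniformly random $J\subseteq[n]$ of size $\lceil\nu n\rceil$, where $\nu=\max\{\sqrt{n/(bT)},n^{-1/2}\}$.
2. Let $v$ be a top unit eigenvector of the average of $u_{sJ}u_{sJ}^\top$ over block 1.
3. For $i\notin J$, let $\hat w_i$ be the average of $u_{si}\langle v,u_{sJ}\rangle/\sqrt{\nu\kappa}$ over block 2, truncated to $[-a,a]$. Set the other weights to zero.
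4. Compute $y$ from block 3, and output the weights $\mathrm{sgn}\langle\hat w,y\rangle\cdot\hat w$.

### 4.1 Analysis

**Theorem 4.1.** *Assume (5) and $T/(nb)\to\infty$. If the coalition is chosen independently of $J$, then Algorithm Committee has error $\Phi(-\sqrt\kappa)+o(1)$.*

*Proof.* We have $\nu b\to0$ and $\nu T/n\to\infty$. First consider honest ratings.

The matrix in step 2 has mean $I+\mu_J\mu_J^\top-\mathrm{diag}(\mu_j^2)_{j\in J}$. By (10) in Appendix A, its deviation from the mean has norm $O_P(\sqrt{\nu n/T})=o_P(\nu)$. Also $a^2=o(\nu)$ and $\|\mu_J\|^2=\nu\kappa(1+o_P(1))$. Comparing Rayleigh quotients gives $\langle v,\mu_J\rangle=\varsigma\sqrt{\nu\kappa}\,(1+o_P(1))$ for some sign $\varsigma$.

Given $(\mu,J,v)$, the average in step 3 has mean $\mu_i\langle v,\mu_J\rangle/\sqrt{\nu\kappa}$ and variance $O(1/(\nu T))=o(1/n)$. Truncation can only bring it closer to $\varsigma\mu_i$. Hence $\|\hat w^\circ-\varsigma\mu\|=o_P(1)$. By (8) and independence,
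$$\langle\hat w^\circ,y^\circ\rangle=\varsigma\kappa+o_P(1),\qquad\langle\hat w^\circ,x^\circ\rangle=\varsigma\langle\mu,x^\circ\rangle+o_P(1).$$

With probability $1-o(1)$, the committee contains no manipulator. Manipulation then changes $\hat w$, $y$ and $x$ only on $B$, so it changes each inner product by at most $2ab=o(1)$. The verdict has the form (6). □

The condition on $\gamma$ in Corollary 3.1 is also of the right order. If $\gamma^2T/n\to\infty$, compute $y$ from the whole archive and truncate it to $[-a,a]$. Each honest coordinate has mean squared error $o(1/n)$ and is unaffected by the manipulators. These weights therefore tolerate $o(\sqrt n)$ manipulators, and the trusted agent has scored the crowd alone.

## 5 Revisiting the Archive

Strategy Steer cannot be seen in the archive alone, but it can be seen by comparing the archive with $x$. Our second algorithm links the pending votes to the trusted agent through a product of agreement matrices. It deletes agents who produce an implausibly large entry in any partial product.

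Let $D=\lceil\log_2n\rceil$, and split the archive into $D+1$ blocks of $T'=\lfloor T/(D+1)\rfloor$ items. For $1\le k\le D$, let $W_k$ be the symmetric $n\times n$ matrix with zero diagonal and
$$W_k[i,j]=\frac1{\kappa T'}\sum_{s\in\text{block }k}u_{si}u_{sj}\qquad(i\ne j).$$
Compute $y$ from the last block by (7), and set $W_0=x^\top/\sqrt n$ and $W_{D+1}=y/\sqrt n$.

For a segment $I=[k,l]\subseteq[0,D+1]$ and a set $S\subseteq[n]$, define
$$W_I^S=W_kP_SW_{k+1}P_S\cdots P_SW_l,\qquad d(I)=|I\cap[1,D]|.$$
An entry of $W_I^S$ is indexed by one or two agents, except that the *full* segment $[0,D+1]$ gives a scalar. An *$S$-entry* is an entry whose indices all lie in $S$. The thresholds are
$$\theta_d=\frac{2^{1-d}}{(d+1)^2\sqrt n}+\frac\Lambda n,\qquad\Lambda=\min\big\{\log\log n,\ (\sqrt n/b)^{1/2}\big\}.$$

**Algorithm Cross-Check.**

1. Set $S=[n]$.
2. While some segment $I$ other than the full one has an $S$-entry of $W_I^S$ exceeding $\theta_{d(I)}$ in magnitude, take a shortest such segment. Delete from $S$ the agents indexing one such entry.
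3. Output the sign of $W^S_{[0,D+1]}$.

There are at most $n$ rounds, so the running time is polynomial.

### 5.1 Analysis

Honest data pass every test with room to spare. This is proved in Appendix A.

**Lemma 5.1.** *Assume (5) and $T\ge n\log^3n$. Let $W_I^\circ$ be computed from honest ratings with $S=[n]$. With high probability, for every segment $I$ other than the full one, all entries of $W_I^\circ$ have magnitude at most $\theta_{d(I)}/2$. Moreover, $nW^\circ_{[0,D+1]}=\langle\mu,x^\circ\rangle+o_P(1)$.*

Passing the tests limits the influence of every small set of agents, whatever their ratings.

**Lemma 5.2.** *Assume (5), let $n$ be large, and put $\eta=C_3b/\sqrt n$ for a large constant $C_3$. Let $S'\subseteq S$ with $|S\setminus S'|\le2b$. Suppose that for every segment $I'\subsetneq I$, the $S$-entries of $W^S_{I'}$ have magnitude at most $\theta_{d(I')}$. Then the $S$-entries of $W_I^S-W_I^{S'}$ have magnitude at most $\eta\,\theta_{d(I)}$.*

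*Proof.* We have $\sum_{e=0}^d(e+1)^{-2}(d-e+1)^{-2}\le C(d+1)^{-2}$. So for $d\le D$,
$$\sum_{e=0}^d\theta_e\theta_{d-e}\le\frac{C2^{-d}}{(d+1)^2n}+\frac{C\Lambda}{n^{3/2}}+\frac{(D+1)\Lambda^2}{n^2}\le\frac{C\theta_d}{\sqrt n}.$$

We use induction on the length of $I=[k,l]$. The difference is zero when $k=l$. Otherwise it telescopes:
$$W_I^S-W_I^{S'}=\sum_{r=k}^{l-1}W^S_{[k,r]}\,P_{S\setminus S'}\,W^{S'}_{[r+1,l]}.$$
By induction and $\eta\le1$, the $S$-entries of the last factor are at most twice their threshold. The numbers $d([k,r])$ are distinct. With $d=d(I)$, each $S$-entry of the sum thus has magnitude at most $4b\sum_e\theta_e\theta_{d-e}\le\eta\theta_d$. □

**Theorem 5.1.** *Assume (5) and $T\ge n\log^3n$. Algorithm Cross-Check has error $\Phi(-\sqrt\kappa)+o(1)$, even if the coalition is chosen after all honest ratings are seen.*

*Proof.* Assume the bounds of Lemma 5.1. We claim that every round deletes a manipulator.

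Suppose this has held so far. Then at most $b$ honest agents have been deleted, so $S'=S\setminus B$ omits at most $2b$ agents. The $S'$-entries of $W_I^{S'}$ are the same before and after manipulation.

Let $I$ be the segment chosen in the current round. All its proper subsegments pass their tests. Apply Lemma 5.2 to $S'\subseteq S$ with the actual ratings, and to $S'\subseteq[n]$ with the honest ratings. This gives
$$|W_I^S-W_I^\circ|\le2\eta\,\theta_{d(I)}\quad\text{on all }S'\text{-entries}. \tag{9}$$
Since $\eta=o(1)$, no $S'$-entry exceeds its threshold. The offending entry therefore has an index in $B$, which proves the claim.

At termination, the same argument gives (9) for the full segment. Since $\eta n\theta_D=O(\Lambda b/\sqrt n)=o(1)$, the verdict has the form (6). □

The scale $\sqrt n$ cannot be improved, by a standard argument from Byzantine detection [13].

**Proposition 5.1.** *A random coalition of expected size $2\sqrt{3\kappa n}$ that knows $\mu$ and $q_*$ can raise the error of any algorithm from $\delta$ to at least $1-\delta-2\gamma$.*

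*Proof.* Each ordinary agent joins with probability $p=2a$. Members rate the archive honestly, and vote on the pending item independently with mean $-q_*\mu_i(2-p)/p\in[-1,1]$. Averaged over membership, the ordinary votes are independent with means $-q_*\mu_i$. The algorithm's input is thus within total variation distance $2\gamma$ of its honest law for quality $-q_*$. □

## 6 Discussion

Consider a weak crowd with $\kappa\ge3$, a weak trusted agent, and $\log n\ll b\ll\sqrt n$ manipulators, under the assumptions above. To retain the optimal error with precomputed weights, an archive of $nb$ items is necessary and sufficient, up to a logarithmic factor. An algorithm that revisits the archive needs only $n\log^3n$ items.

Several questions remain. A factor of $\log n$ separates Corollary 3.1 from Theorem 4.1, and we have not optimized the dependence on $\kappa$. Our manipulators are well informed, and it would be useful to know how much they can do with estimates of $\mu$ and $q$. Some information about the pending votes is essential to the attack. Finally, the lower bound concerns weighted majorities. Does a similar bound hold for every system that keeps a small amount of state per rater, whatever it then does with the votes?

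## A Omitted Proofs

We use two standard estimates. First, let $(X_s,Y_s)$, for $s\le T$, be independent pairs of vectors in $\mathbb R^d$, with $d\le T$. Suppose all their unit projections have subgaussian norm $O(1)$. Bernstein's inequality and a net, as in the proof of [19, Theorem 4.6.1], give
$$\mathbb E\Big\|\sum_s\big(X_sY_s^\top-\mathbb EX_sY_s^\top\big)\Big\|^2\le CdT. \tag{10}$$
Second, let $F_s$ be independent $n\times n$ matrices of norm at most $r$. The matrix Hoeffding inequality [18], applied to their symmetric dilations, gives
$$\mathbb E\Big\|\sum_s(F_s-\mathbb EF_s)\Big\|^2\le Cr^2T\log n. \tag{11}$$

*Proof of Lemma 3.3.* Condition on $\mu$. We have $Z=\mathrm{diag}(t_i)\sum_sH_s$, where $H_s[i,j]=g_{si}h^i_{sj}g_{sj}$. The matrices $H_s$ are independent. They are centered because $g_{si}$ is independent of $h^i_{sj}g_{sj}$.

Write $H_s=X_sY_s^\top+F_s$, with $X_s=(g_{si})_{i\in[n]}$ and $Y_s=(h_{sj}g_{sj})_{j\in[n]}$. The coordinates of $Y_s$ are martingale differences bounded by $a$. By Azuma's inequality, (10) applies to $(X_s,Y_s/a)$.

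By (3), the off-diagonal entries of $F_s$ have magnitude at most $4a^2$, and the diagonal entries at most $2a$. Thus $\|F_s\|\le13\kappa$. Combining (10) and (11),
$$\mathbb E\|Z\|^2\le Ct^2\big(a^2nT+\kappa^2T\log n\big)\le C\Delta^2\log n.$$

Finally, (2) gives $(Z\mathbf 1)_i=t_i\sum_sg_{si}(\epsilon_i-\ell_{si}-h^i_{s0}g_{s0})$. The terms are independent, centered and bounded by $3t$. Hoeffding's inequality and a union bound give $\mathbb E\|Z\mathbf 1\|_\infty^2\le Ct^2T\log n$. □

*Proof of Lemma 5.1.* All ratings here are honest, so we drop the superscript. Since $\Lambda\to\infty$, with high probability
$$\|\mu\|^2=\kappa+O(n^{-1/3}),\qquad|\langle\mu,x\rangle|\le\sqrt\Lambda,\qquad\langle\mu,y\rangle=\kappa+o(1).$$
Condition on such $\mu$, $x$ and $y$.

Let $e$ and $v$ be vectors independent of block $k$. Then $e^\top W_kv$ is the average of $(\langle e,u_s\rangle\langle v,u_s\rangle-\langle e,v\rangle)/\kappa$ over that block. These terms are independent, with subexponential norm $O(\|e\|\|v\|)$. Their mean is within $3\|e\|\|v\|/n$ of $\langle e,\mu\rangle\langle\mu,v\rangle/\kappa$. Since $T'=\Omega(n\log^2n)$, Bernstein's inequality gives, with probability at least $1-n^{-5}$,
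$$\Big|e^\top W_kv-\frac{\langle e,\mu\rangle\langle\mu,v\rangle}\kappa\Big|\le\frac\zeta{\sqrt n}\|e\|\|v\|,\qquad\zeta=\frac C{\sqrt{\log n}}. \tag{12}$$

For a segment with $d(I)=0$, the entries have magnitude at most $1/\sqrt n\le\theta_0/2$. Every other entry to be bounded is a coordinate of a vector $v_d$ with $d=d(I)\ge1$. This vector is obtained by applying $d$ distinct matrices $W_k$ in succession to a starting vector $v_0$, which is a standard basis vector, $x/\sqrt n$ or $y/\sqrt n$.

Put $\alpha_d=\langle\mu,v_d\rangle$. For large $n$ we have $\|v_0\|\le1$ and $|\alpha_0|\le\sqrt{\Lambda/n}$. Apply (12) at each step, with $e$ ranging over $\mu$ and the standard basis. There are $O(n^2D^2)$ applications in all, so with high probability all of them succeed. They give
$$\Big\|v_{d+1}-\frac{\alpha_d}\kappa\mu\Big\|_\infty\le\frac{\zeta\|v_d\|}{\sqrt n},\qquad|\alpha_{d+1}-\alpha_d|\le Cn^{-1/3}|\alpha_d|+\frac{C\zeta\|v_d\|}{\sqrt n}. \tag{13}$$

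We claim that $|\alpha_d|\le2\sqrt{\Lambda/n}$ and $\|v_d\|\le\zeta^d+8\sqrt{\Lambda/n}$ for all $d\le D$. Suppose this holds up to $d$. The first inequality in (13) gives $\|v_{d+1}\|\le2|\alpha_d|+\zeta\|v_d\|$, which yields the bound on $\|v_{d+1}\|$. Summing the second gives
$$|\alpha_{d+1}-\alpha_0|\le\frac C{\sqrt n}\big(\zeta+D\sqrt\Lambda\,n^{-1/3}\big)=o(1/\sqrt n), \tag{14}$$
which completes the induction.

For $d\ge1$ and large $n$, (13) now gives
$$\|v_d\|_\infty\le\frac{\zeta^d}{\sqrt n}+\frac{C\sqrt\Lambda}n\le\frac{\theta_d}2 .$$

For the full segment, take $v_0=y/\sqrt n$. By (14), $\sqrt n\,\alpha_{D-1}=\kappa+o(1)$. By (13),
$$\|\sqrt n\,v_D-\mu\|\le o(1)+\sqrt n\,\zeta^D+8\zeta\sqrt\Lambda=o(1).$$
Now remove the conditioning on $x$. Given $\mu$, this vector $v_D$ is independent of $x$, and $\|\mathbb E[xx^\top\mid\mu]\|=O(1)$. Hence $nW_{[0,D+1]}=\langle x,\sqrt n\,v_D\rangle=\langle\mu,x\rangle+o_P(1)$. □
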